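# A SHORT PROOF OF THE MULTIPLIER RULE IN THE PROBLEMS OF LAGRANGE AND MAYER WITH VARIABLE END POINTS.

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** Morse and Myers [1, Theorem 2] obtained the Euler equations and the transversality condition for an arc, possibly with corners, which minimizes an integral plus a function of parameters $\alpha$. The end points are given functions of $\alpha$, and the arcs satisfy $m$ differential equations $\phi(x,y,y')=0$ in $n$ unknowns, with $\phi_{y'}$ of rank $m$. Their argument follows Bliss [2, 3]. It enlarges the system to $n$ equations, imbeds arbitrary variations in families of arcs, selects $2n+3$ variations which give a determinant its greatest rank, and finally shows that the multipliers of the added equations vanish.

The object of this paper is a shorter proof. Each vector $k\in\mathbb R^{n+1}$ will determine trial multipliers. These miss the Euler equations by a function $w$, and the transversality condition by a vector $u$. We vary the arc by $w$ and the parameters by $u$. The change in the quantity to be minimized and the gap at the final end point then form a vector $G(k)\in\mathbb R^{n+1}$, and one integration by parts gives

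$$k\cdot G'(0)k=|u|^2+\int |w|^2\,dx .$$

At a minimum $G'(0)$ is singular, and any nonzero null vector furnishes the multipliers. This is carried out in §§ 3 and 4. In § 5 the same two errors yield the criterion for normalcy of [1].

Corners and anormal arcs are included, and no rank condition is placed on the end conditions. It suffices that the data be of class $C^1$ and that the minimum be weak.

Three later methods should be compared with this one. The first applies a multiplier theorem in a Banach space and must then identify the resulting functional with a function; see [4], and [5] for equations linear in $y'$. The second uses packets of needle variations [6, 7]. It gives the maximum principle, but assumes a strong minimum. The third, which is the shortest and the closest to ours, differentiates the end-point map on a function space of controls and takes a vector orthogonal to the range [8, § 2.2.2]. The last two start from a control system, so that here they would first need the enlargement, or an equivalent parametrization of $\phi=0$ along the whole arc. The proof below needs no such parametrization, no calculus in function spaces, and no selection of variations. It works with one explicit map of $n+1$ variables.

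The ingredients are old. Multipliers are defined in advance by a linear differential equation in [1] and [3]. Using the error as a variation is the device of the usual proof of du Bois-Reymond's lemma. Variations built from adjoint solutions, and the resulting sums of squares, occur in the controllability Gramian [9] and in the numerical gradient methods of Bryson and Denham [10] and of Miele, Pritchard and Damoulakis [11]. What is offered here is their combination into a proof of the full rule.

2\. **The problem.** Vectors are columns, and a star denotes transposition. A function is of class $D'$ if it is continuous and piecewise $C^1$. The index $s$ equals $1$ at the initial end of an arc and $2$ at the final end, and $[\ \ ]_1^2$ denotes the final value minus the initial value.

An arc $y(x)$ of class $D'$ in $\mathbb R^n$, together with a vector $\alpha\in\mathbb R^r$, is *admissible* if the arc satisfies

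$$\phi(x,y,y')=0,\qquad \phi=(\phi_1,\dots,\phi_m),\quad m\le n, \tag{2.1}$$

and has the end points $(x^s(\alpha),y^s(\alpha))$. For such a pair let

$$J=\int_{x^1(\alpha)}^{x^2(\alpha)} f(x,y,y')\,dx+\theta(\alpha). \tag{2.2}$$

Fix an arc $E$: $y=\bar y(x)$, $a^1\le x\le a^2$, which is admissible with $\alpha=0$, and call its value $J_0$. We assume that $f,\phi$ are $C^1$ near the elements $(x,\bar y,\bar y')$ of $E$, that $x^s,y^s,\theta$ are $C^1$ near $\alpha=0$, and that

$$M(x)=\phi_{y'}(x,\bar y(x),\bar y'(x))$$

has rank $m$. Thus $MM^*$ is invertible. At a corner, functions such as $\bar y'$ and $M$ have two one-sided values, and our statements apply to both.

We say that $E$ *affords a minimum* if there is an $\epsilon>0$ such that $J\ge J_0$ for every admissible pair which has corners at most at the corner abscissas of $E$ and satisfies

$$|\alpha|<\epsilon,\qquad |y-\bar y|+|y'-\bar y'|<\epsilon . \tag{2.3}$$

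In (2.3), $E$ is prolonged along its end tangents. Weak and strong relative minima both have this property.

Apart from the existence and uniqueness theorem for linear differential equations, we use three textbook results.

(I) *Inverse functions.* If $G$ is a $C^1$ map from a neighborhood of $0$ in $\mathbb R^q$ to $\mathbb R^q$, with $G(0)=0$ and $G'(0)$ invertible, then the image of every neighborhood of $0$ is a neighborhood of $0$.

(II) *Implicit functions.* Let $\Psi(z,\mu)$ be $C^1$ near $K\times\{0\}$, where $K$ is compact. If $\Psi(z,0)=0$ and $\Psi_\mu(z,0)$ is invertible for $z\in K$, then $\Psi(z,\mu)=0$ has a $C^1$ solution $\mu(z)$ near $K$ which vanishes on $K$.

This reduces to the usual case of a single point. For $z$ near $K$ and $\mu$ in a fixed small ball, $\Psi_\mu(z,0)^{-1}\Psi_\mu(z,\mu)$ is within $1/2$ of the identity. Hence $\Psi(z,\cdot)$ is one-to-one on that ball, and the local solutions agree.

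(III) *Dependence on data* [12, Chapter V, Theorem 3.1]. If $g(x,y,k)$, $g_y$ and $g_k$ are continuous on an open set, then the maximal solution of $y'=g(x,y,k)$, $y(x_0)=y_0$, is unique, and is a $C^1$ function of $(x,x_0,y_0,k)$ with an open domain.

3\. **The trial multipliers and the variations.** Write $F=\lambda_0f+\lambda\cdot\phi$, where $\lambda_0$ is a constant and $\lambda(x)\in\mathbb R^m$. Along $E$,

$$F=\lambda_0 f,\qquad F_y=\lambda_0f_y+\phi_y^*\lambda,\qquad F_{y'}=\lambda_0f_{y'}+M^*\lambda .$$

Given $k=(\lambda_0,c)\in\mathbb R\times\mathbb R^n$, define $\lambda(x)$ and $p(x)$ along $E$ by

$$\lambda=(MM^*)^{-1}M(p-\lambda_0f_{y'}),\qquad p'=F_y,\qquad p(a^2)=c. \tag{3.1}$$

Substitution of $\lambda$ in $F_y$ gives a linear differential equation for $p$ with piecewise continuous coefficients, which is homogeneous when $\lambda_0=0$. So there is exactly one solution $p$ of class $D'$, and $\lambda$ is continuous between corners.

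Let $dx^s,dy^s,d\theta$ be the differentials at $\alpha=0$, and put $\bar\eta^s=dy^s-\bar y'(a^s)\,dx^s$. These are linear in $d\alpha$. Define the *errors* $w=w(x,k)\in\mathbb R^n$ and $u=u(k)\in\mathbb R^r$ by

$$w=F_{y'}-p,\qquad u\cdot d\alpha=[\lambda_0f\,dx^s+p\cdot\bar\eta^s]_1^2+\lambda_0\,d\theta . \tag{3.2}$$

Both are linear in $k$. The first equation of (3.1) says precisely that

$$Mw=0. \tag{3.3}$$

Suppose that $\eta(x)$ is of class $D'$ and satisfies, along $E$,

$$\phi_y\eta+M\eta'=0. \tag{3.4}$$

Then $\lambda_0(f_y\cdot\eta+f_{y'}\cdot\eta')=F_y\cdot\eta+F_{y'}\cdot\eta'=(p\cdot\eta)'+w\cdot\eta'$, and so

$$\lambda_0\int_{a^1}^{a^2}(f_y\cdot\eta+f_{y'}\cdot\eta')\,dx=[p\cdot\eta]_1^2+\int_{a^1}^{a^2}w\cdot\eta'\,dx. \tag{3.5}$$

We now add $w$ to the slope of $E$, and restore (2.1) by a correction $M^*\mu$. By (3.3), such a correction is orthogonal to $w$.

THEOREM 1. *Under the smoothness and rank assumptions of § 2 there is, for $k$ near $0$, a family $y(x,k)$ of solutions of (2.1) of class $D'$, defined on an open interval containing $[a^1,a^2]$, such that*

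$$y(x^1(u(k)),k)=y^1(u(k)), \tag{3.6}$$

*and such that on $[a^1,a^2]$, for some function $\mu(x,k)$,*

$$y(x,0)=\bar y(x),\qquad y'(x,k)=\bar y'(x)+w(x,k)+M(x)^*\mu(x,k). \tag{3.7}$$

*On each of the pieces into which the corner abscissas of $E$ divide the interval, those abscissas included, $y,y',\mu$ and their first derivatives in $k$ are continuous in $(x,k)$.*

*Proof.* Regard $z=(x,y,v,N)$ as independent variables, $N$ being an $m\times n$ matrix, and consider the equation

$$\phi(x,y,v+N^*\mu)=0.$$

On the compact set of values $z=(x,\bar y,\bar y',M)$ taken along $E$, it has the solution $\mu=0$, with the invertible Jacobian matrix $MM^*$. Let $\mu(z)$ be the solution given by (II). Then every solution of

$$y'=v+M(x)^*\mu(x,y,v,M(x)),\qquad\text{where } v=\bar y'(x)+w(x,k), \tag{3.8}$$

satisfies (2.1), and for $k=0$ the arc $E$ is a solution.

Take the sub-arcs of $E$ between corners in order. For each, prolong $\bar y'$, $M$ and $w$ as constants in $x$ beyond its two ends. The right side of (3.8) then satisfies the hypotheses of (III) near that sub-arc and $k=0$. Solve (3.8) on the first piece with the initial condition (3.6), and on each later piece starting from the value already reached at the corner. By (III) this is possible for small $k$, and the first and last solutions extend beyond $a^1$ and $a^2$ respectively. The continuity assertions follow from (III) and (3.8). ∎

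4\. **The Euler equations and the transversality condition.** Suppose that $E$ affords a minimum. Let $J(k)$ be the expression (2.2) formed with $\alpha=u(k)$ and the arc $y(x,k)$, $x^1(\alpha)\le x\le x^2(\alpha)$. This pair satisfies (2.3) for small $k$, and it is admissible whenever the gap

$$\Delta(k)=y^2(u(k))-y(x^2(u(k)),k) \tag{4.1}$$

vanishes. By Theorem 1 and Leibniz's rule, the map

$$G(k)=(J(k)-J_0,\ \Delta(k))\in\mathbb R^{n+1}$$

is $C^1$, with $G(0)=0$. Near $k=0$ it takes no value $(-\delta,0)$ with $\delta>0$, since $E$ affords a minimum. Hence, by (I), *the matrix $G'(0)$ is singular.*

Fix any $k=(\lambda_0,c)$, with its $p$, $w$ and $u$. Let $d$ denote differentiation along the ray $tk$ at $t=0$, so that $d\alpha=u$, and let $\eta(x)$ be the derivative of $y(x,tk)$. By Theorem 1, $\eta$ is of class $D'$, and the differentiations in $x$ and $t$ commute between corners.

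Differentiating (2.1) gives (3.4). Differentiating (3.7) gives $\eta'=w+M^*d\mu$, so that $w\cdot\eta'=|w|^2$ by (3.3). Differentiating (3.6) and (4.1) gives

$$\eta(a^1)=\bar\eta^1,\qquad \eta(a^2)=\bar\eta^2-d\Delta .$$

Therefore, using (3.5) and then (3.2),

$$
\begin{aligned}
\lambda_0\,dJ&=\lambda_0\,d\theta+[\lambda_0f\,dx^s]_1^2+\lambda_0\int_{a^1}^{a^2}(f_y\cdot\eta+f_{y'}\cdot\eta')\,dx\\
&=\lambda_0\,d\theta+[\lambda_0f\,dx^s+p\cdot\bar\eta^s]_1^2-c\cdot d\Delta+\int_{a^1}^{a^2}|w|^2dx\\
&=|u|^2-c\cdot d\Delta+\int_{a^1}^{a^2}|w|^2dx .
\end{aligned}
$$

Since $G'(0)k=(dJ,d\Delta)$, this is the identity

$$k\cdot G'(0)k=|u|^2+\int_{a^1}^{a^2}|w|^2dx. \tag{4.2}$$

Now choose $k\ne0$ with $G'(0)k=0$. Then $u=0$, and $w\equiv0$ because $w$ is continuous on each closed interval between corners. Thus $F_{y'}=p$, and the equation $p'=F_y$ becomes condition A below. Since $F=\lambda_0f$ along $E$, the equation $u=0$ becomes condition B.

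Finally, suppose that $\lambda_0=0$ and $\lambda(x_0)=0$ at some point $x_0$. Then $p(x_0)=F_{y'}(x_0)=0$. As $p$ then satisfies a homogeneous linear equation, $p\equiv0$, whence $k=0$, contrary to its choice.

We have proved the theorem of Morse and Myers.

THEOREM 2. *Under the assumptions of § 2, let $E$ afford a minimum. Then there are a constant $\lambda_0$ and functions $\lambda_1(x),\dots,\lambda_m(x)$, continuous except possibly at the corners of $E$, such that $(\lambda_0,\lambda(x))$ vanishes nowhere and $F=\lambda_0f+\lambda\cdot\phi$ has the following properties. For some constant vector $C$,*

$$F_{y'}=\int_{a^1}^{x}F_y\,dx+C \tag{A}$$

*everywhere along $E$; and, identically in $d\alpha$,*

$$[(F-\bar y'\cdot F_{y'})\,dx^s+F_{y'}\cdot dy^s]_1^2+\lambda_0\,d\theta=0. \tag{B}$$

Differentiation of A gives the Euler-Lagrange equations $\frac{d}{dx}F_{y'}=F_y$ between corners.

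5\. **Criteria for normalcy.** In this section $E$ need not afford a minimum. Following [1], call $E$ *normal* (AB) if it has no multipliers with the properties listed in Theorem 2 and with $\lambda_0=0$.

THEOREM 3. *For an admissible arc $E$ satisfying the smoothness and rank assumptions of § 2, the following are equivalent.*

(a) *$E$ is normal* (AB).

(b) *The quadratic form $|u|^2+\int_{a^1}^{a^2}|w|^2dx$, taken for $k=(0,c)$, is positive definite in $c$.*

(c) *The vectors $(\eta(a^1)-\bar\eta^1,\ \eta(a^2)-\bar\eta^2)$ fill $\mathbb R^{2n}$, as $\eta$ ranges over the solutions of (3.4) of class $D'$ and $d\alpha$ ranges over $\mathbb R^r$.*

The equivalence of (a) and (c) is the criterion of [1, Corollary to Theorem 4, and Theorem 7]. Condition (b) is the analogue of the Gramian test of [9].

*Proof.* The end of § 4 shows that any $k\neq0$ with vanishing errors gives multipliers as in Theorem 2. Conversely, such multipliers satisfy (3.1) with $p=F_{y'}$ and $c=p(a^2)$. Their errors vanish, and $k\ne0$ since $k=0$ gives only zero multipliers. Hence (a) and (b) are equivalent.

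Assume (c), and let $k=(0,c)$ have vanishing errors. By (3.5) and (3.2), $[p\cdot(\eta-\bar\eta^s)]_1^2=0$ for all $\eta$ and $d\alpha$. So $(-p(a^1),c)$ is orthogonal to all of $\mathbb R^{2n}$, and $c=0$. This proves (b).

Assume (b). The vectors in (c) form a linear subspace. Let $(-b,c)$ be orthogonal to it, so that for all $\eta$ and $d\alpha$

$$c\cdot\eta(a^2)=b\cdot\eta(a^1),\qquad c\cdot\bar\eta^2=b\cdot\bar\eta^1. \tag{5.1}$$

Take $k=(0,c)$, and define $\eta$ by

$$\eta'=w-M^*(MM^*)^{-1}\phi_y\eta,\qquad \eta(a^1)=b-p(a^1).$$

By (3.3), $\eta$ satisfies (3.4), and $w\cdot\eta'=|w|^2$. Equation (3.5) and the first relation (5.1) now give

$$0=|b-p(a^1)|^2+\int_{a^1}^{a^2}|w|^2dx .$$

Thus $w\equiv0$ and $b=p(a^1)$, and the second relation (5.1) says that $u=0$. By (b), $c=0$, so that $p\equiv0$ and $b=0$. This proves (c). ∎
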